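# A LOWER BOUND FOR INFEASIBLE PATH FOLLOWING FOR THE $P_*(\kappa)$-MATRIX LCP WITH NEARLY FEASIBLE STARTING POINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ such that

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1.1}$$

Following Kojima et al. [7], we call $M$ a $P_*(\kappa)$-matrix if

$$x^TMx\ge-4\kappa\,\Phi(x)\quad\forall x\in\mathbb R^n,\qquad\text{where }\ \Phi(x)=\sum_i\max\{x_i[Mx]_i,0\}. \tag{1.2}$$

*AMS Subject Classification:* 90C33, 90C51, 65Y20.

Ji and Potra [5] proposed a predictor-corrector algorithm for such problems. It starts from a well centered positive pair $(x^0,s^0)$ with residual $r^0=s^0-Mx^0-q$, and it reduces the residual and the gap $x^Ts$ by a common factor $\psi$. Let us call the starting point *$\omega$-feasible* if, for some solution $(x^*,s^*)$,

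$$(2+\zeta)\,\|(S^0)^{-1}r^0\|_\infty\le\omega,\qquad \zeta=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{(x^0)^Ts^0}. \tag{1.3}$$

By [5, Lemma 3.2 and (3.8)], the algorithm then reaches $\psi\le\varepsilon$ within

$$O\Big(\big((1+\kappa)\sqrt n+(1+\kappa)^2n\,\omega\big)\ln(1/\varepsilon)\Big) \tag{1.4}$$

iterations. Two consequences are drawn there. If $\omega=O(1/((1+\kappa)\sqrt n))$, the bound is the same as for a feasible start [5, Corollary 3.4]. If $x^0=\rho_pe$ and $s^0=\rho_de$ with

$$\rho_p\ge\|x^*\|_1/n,\qquad \rho_d\ge\max\{\rho_p\|Me\|_\infty,\ \|q\|_\infty,\ \|s^*\|_1/n\}, \tag{1.5}$$

then $\omega=O(1)$ and the bound is $O((1+\kappa)^2n\ln(1/\varepsilon))$ [5, Corollary 3.5].

The tolerance in the first result looks unnecessarily severe. As soon as $\omega\le1$ the vector $x^0$ is itself strictly feasible, and $s^0$ differs from its slack by a relative error of at most $\omega/2$. One might expect such an error to be harmless, or to matter only during the first iterations.

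Results of the same type were obtained for arbitrary positive starting points by Potra and Sheng [12]. Lee and Yun [8] report that $(1+\kappa)^2n$ is still the best known order for infeasible full-Newton step methods. For feasible methods, Ma, Végh and Vladu [9] have recently lowered the dependence on $\kappa$ to $\sqrt{1+\kappa}$, at the price of a higher power of $n$.

The closest negative results concern linear programming. Gu and Roos [4] showed that a quantity used in the analysis of an infeasible method can be as large as its upper estimate. Deza, Nematollahi and Terlaky [3] and Mut and Terlaky [11] nearly attained the factor $\sqrt n$ for feasible methods. Lower bounds obtained by counting segments in a neighborhood of the central path were developed in [1] and [2]. We know of no published lower bound that involves the quality $\omega$ of the starting point.

In the present paper we show that, for large $\kappa$, the second term of (1.4) is attained in all four parameters at once. Fix $a\ge1$, let $\kappa$ be sufficiently large, and suppose that

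$$n\le\kappa^a,\qquad \frac1{\kappa\sqrt n}\le\omega\le\kappa^{-1/a},\qquad C'\ln(\kappa n)\le\ln\frac1\varepsilon\le\frac{c_a\,n}{\ln\kappa},$$

with suitable positive constants $C'$ and $c_a$. We prove that the worst-case number of iterations of the algorithm from an $\omega$-feasible start is

$$\Theta\big(\kappa^2n\,\omega\ln(1/\varepsilon)\big),$$

with constants depending only on $a$. In this range, therefore, the tolerance of [5, Corollary 3.4] is sharp: relaxing it by any factor multiplies the number of iterations by that factor.

For $\kappa^{-1/a}<\omega\le1$ the result persists with the loss of a power of $\ln\kappa$, both in the bound and in the range of $\ln(1/\varepsilon)$. This covers starting points satisfying (1.5). The obstruction lies in the infeasible central path, and we also obtain lower bounds for higher order steps and for wide neighborhoods.

Our bounds say nothing when $\kappa$ is fixed and $n\to\infty$, or about methods that reduce the residual and the gap at unrelated rates. Our examples have real data and are solved by $x=0$, so they are hard for path following only.

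We write $e$ for the vector of ones, $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, and $\|\cdot\|$ for the $l_2$-norm. Individual components of $x$ will receive their own names. If $y$ is such a component, then $\bar y$ denotes the corresponding component of $s$, and $y\bar y$ is called its *term*. Constants in $O(\cdot)$ are absolute.

## 2. THE FAMILY OF PROBLEMS

We construct a system

$$s=Mx+q+tr,\qquad q\ge0,\quad r\ge0,\quad 0<t\le t_0. \tag{2.1}$$

It consists of modules, each active during one halving of $t$, and of a supply shared by all modules. A module folds the parameter $t$ repeatedly, so that one of its variables oscillates. The folding is done by chains of Klee–Minty type [6]. The supply exerts a large force by means of many identical variables, an idea used in [3].

The main difficulty is that the supply and each chain amplify by a factor that may be as large as $\kappa$. We connect them in such a way that these factors do not multiply in (1.2).

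**Parameters.** Let $\kappa\ge2$, $0<\omega\le1$, $0<\gamma\le1/2$ and $2\le\Delta\le n/\gamma$. The last two numbers will describe a neighborhood. Put

$$\Lambda=n^{1/\ln\kappa}\Big(2+\frac{\ln\kappa}{\ln(4/\omega)}\Big),\qquad \Gamma=(\Lambda/\gamma)^C, \tag{2.2}$$

where $C$ is a sufficiently large absolute constant. We assume that

$$\kappa\ge\Gamma,\qquad \kappa n\omega\ge\Gamma\Delta,\qquad C\ln(\kappa n)\le\ln\frac1\varepsilon\le\frac n{\Gamma\ln\kappa}. \tag{2.3}$$

Let $C_0\ge2$ be the absolute constant of Lemma 3.3 below, and let

$$D=\Big\lceil3+\log_2\Big(1+\frac{\ln\kappa}{\ln(4/\omega)}\Big)+\frac{2\ln n}{\ln\kappa}\Big\rceil=O(\ln\Lambda).$$

Let $K$ be the largest power of 4 with $C_0^DK\le\kappa$, and set

$$\rho=\sqrt{Kn},\qquad\theta=C_0^{-D},\qquad\sigma=\frac{\gamma^3}{1024},\qquad E=\frac{\theta\sigma\rho}{10^{D+1}},\qquad T=\Big\lfloor\frac{\ln(1/\varepsilon)}{4\ln(1/\sigma)}\Big\rfloor.$$

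Let $g_1$ be the power of 4 in $[4/\omega,16/\omega)$. Let $g_*$ be the largest power of 4 such that

$$E^2/g_*\ge2\Delta\cdot4^{D+3}, \tag{2.4}$$

and put $H=\min\{K,g_*\}$. Write $\gtrsim$ for an inequality that holds up to a factor $(\Lambda/\gamma)^{O(1)}$, the exponent being independent of $C$. Then

$$K\ge H\gtrsim\kappa,\qquad g_*/g_1\gtrsim\kappa n\omega/\Delta,\qquad T\gtrsim\ln(1/\varepsilon). \tag{2.5}$$

For large $C$, (2.3) gives $K\ge\max\{\sqrt\kappa,C_0^D,256\}$, $g_*\ge16g_1$, $H\ge64$, $1/\sigma\le\kappa$ and $T\ge1$.

Define

$$b_\ell=\min\{K,\ g_\ell,\ g_*/g_\ell\},\qquad g_{\ell+1}=b_\ell g_\ell,\qquad\ell=1,\dots,d,$$

where $d$ is the first index with $g_{d+1}=g_*$. A step with $b_\ell=g_\ell\le K$ squares $g_\ell$, so there are at most $1+\log_2(1+\ln\kappa/\ln(4/\omega))$ such steps. Since $g_*\le Kn$, at most $1+2\ln n/\ln\kappa$ steps have $b_\ell=K$. Hence $1\le d\le D$. With $b_{d+1}=H$ we have

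$$4\le b_\ell\le\min\{K,g_\ell\},\qquad\ell=1,\dots,d+1. \tag{2.6}$$

Finally, put $h_\ell=E/g_\ell$, $h_*=h_{d+1}$, and

$$2^{m_\ell}=b_\ell,\quad Q_\ell=10^{d+1-\ell}E\quad(\ell\le d),\qquad 2^{m_{d+1}}=\sqrt H,\quad Q_{d+1}=\sqrt H\,E.$$

**Chains.** A chain of level $\ell$ and scale $\tau$ uses the numbers

$$(b,g,m,h,Q)=(b_\ell,\ g_\ell,\ m_\ell,\ \tau h_\ell,\ \tau Q_\ell),$$

together with $g'=bg$ if $\ell\le d$ and $g'=g$ if $\ell=d+1$. It has variables $a_l,\lambda_l$ $(1\le l\le m)$, and it receives two linear forms $c,f$ in other variables. Linear forms $y_0=v,y_1,\dots,y_m=w$ and $j_0,\dots,j_m$ are defined by

$$y_l=y_{l-1}-a_l,\qquad j_{l-1}=j_l+2\lambda_l,\qquad j_0=b(c-gv),\qquad j_m=f+g'w. \tag{2.7}$$

They are uniquely determined, because (2.7) reduces to

$$\sum_la_l=v-w,\qquad 2\sum_l\lambda_l=bc-f-bgv-g'w. \tag{2.8}$$

The rows of (2.1) belonging to the chain are

$$\bar a_l=\pi_l-\lambda_l-j_l,\qquad\bar\lambda_l=2^{1-l}h-y_{l-1}-y_l, \tag{2.9}$$

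where $\pi_l=\big(6\cdot2^{m-l}-3(3/2)^{m-l}-1\big)Q>0$.

**Modules.** A *port* is a pair $(u,f)$ of linear forms, called its voltage and its current. A *node* of level $\ell\le d$ consists of a chain of that level, two input ports $(u_1,f_1),(u_2,f_2)$ and an output port $(u,f)$. They are related by

$$c=\frac{f_1+f_2}2,\qquad f=\frac{f_1-f_2}2,\qquad v=\frac{u_1+u_2}2,\qquad u=w+u_1-u_2. \tag{2.10}$$

A *module* of scale $\tau$ is a binary tree with $2^{d-\ell}$ nodes of level $\ell$, all of scale $\tau$. The output ports of one level are the input ports of the next. The output port of level $d$ is the pair $(v,c)$ of a *terminal* chain of level $d+1$ and scale $\tau$, in which $f=0$.

The module receives one linear form $B$. Each of the $2^d$ input ports $(u,f)$ of level 1 is attached to a *source*. A source has two variables $\xi,\eta$, with

$$f=B-\xi,\qquad\bar\xi=\eta-u+V,\qquad\bar\eta=2B-\xi,\qquad V=\frac{h_1}4\Big(\tau+\frac t\tau\Big). \tag{2.11}$$

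These definitions are not circular. The currents are computed from the sources towards the terminal chain. Then (2.8) gives $v,w$ in every chain. The voltages are computed in the opposite direction from $u_{1,2}=v\pm(u-w)/2$.

**The supply.** We take $T$ modules and variables $z_1,\dots,z_T$. Module $k$ has scale $\tau_k=\sigma^k$ and receives $B_k=\theta z_k$. So far $O(T2^D\ln\kappa)$ variables have been used, which is at most $n/3$ by (2.3). We divide the remaining ones into two groups $p_i$ and $p_i'$, each with at least $n/4$ members, and put

$$\bar p_i=p_i+\frac1\rho\sum_kz_k+\tau_T, \tag{2.12a}$$

$$\bar p_i'=\frac12+\frac{\omega t}{16t_0}-\frac\sigma\rho\sum_k\frac{z_k}{\tau_k}, \tag{2.12b}$$

$$\bar z_k=z_k+\sigma\rho\tau_k-Y+\frac{Y'}{\tau_k}-2\theta\sum_{\eta\text{ in module }k}\eta, \tag{2.12c}$$

where $Y=(K/\rho)\sum_ip_i$ and $Y'=(\sigma K/\rho)\sum_ip_i'$.

This completes the system (2.1). The number $t_0\ge1$ enters only $r$ and will be fixed in Lemma 3.5. The components of $q$ are positive except in the rows $\bar\eta$. Thus $x=0$ solves (1.1), and giving every $\eta$ a small positive value yields a strictly complementary solution.

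## 3. THE $P_*(\kappa)$ PROPERTY AND THE STARTING POINT

In the first three lemmas $x$ is an arbitrary real vector and $s=Mx$, so the constants in (2.9) and (2.11) are omitted. We consider one module and denote by $\Phi$ the sum of its positive terms. The first lemma adapts the classical no-gain argument for resistive networks.

LEMMA 3.1. *The sum $F$ of the terms of a chain satisfies*

$$F=wf+g'w^2+b(gv^2-vc)\le\Phi. \tag{3.1}$$

*Moreover, $w=\vartheta v+w'$ with $|\vartheta|\le1$, and*

$$w'f\le\Phi,\qquad-bvc-|vf|\le\Phi. \tag{3.2}$$

*Proof.* We have $j_l=-\bar a_l-\lambda_l$ and $j_{l-1}=\lambda_l-\bar a_l$. Let $\varphi$ be odd, nondecreasing and 1-Lipschitz. Then

$$\varphi(y_l)j_l-\varphi(y_{l-1})j_{l-1}=\big(\varphi(y_{l-1})-\varphi(y_l)\big)\bar a_l+\big(\varphi(-y_{l-1})-\varphi(y_l)\big)\lambda_l.$$

The right-hand side is a combination of $a_l\bar a_l$ and $\lambda_l\bar\lambda_l$ with coefficients in $[0,1]$. Summation gives

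$$\varphi(w)(f+g'w)+b\varphi(v)(gv-c)\le\Phi.$$

For the identity map all coefficients equal 1, which proves (3.1). Now let $\varphi_0$ be the projection onto $[-|v|,|v|]$, and write $\varphi_0(w)=\vartheta v$. The choices $\varphi=\mathrm{id}-\varphi_0$ and $\varphi=\varphi_0$ give (3.2). □

We call a port $(u,f)$ *$(A,J)$-bounded* if $uf\le A$ or $|f|\le J$. The point of the next lemma is that the factor $b$ affects the terms of the chain but none of its ports.

LEMMA 3.2. *Let both inputs of a node be $(A,J)$-bounded, where $A\ge\Phi$ and $J\ge0$.*

(i) *The output is $(6A,2J)$-bounded.*

(ii) *If the output satisfies $|uf|+gu^2\le A_0$, then each of the numbers*

$$|u_1f_1|,\quad|u_2f_2|,\quad gu_1^2,\quad gu_2^2,\quad gv^2,\quad gw^2,\quad|F|/b$$

*is $O(A+A_0+J^2/g)$.*

*Proof.* (i) Suppose that $|f|>2J$. Replacing $x$ by $-x$ if necessary, we may assume $f>0$. Recall that $f_1=c+f$ and $f_2=c-f$.

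If $|c|\le f/2$, then $f_1\ge f/2>J$ and $-f_2\ge f/2>J$. Hence $u_1f\le2A$ and $-u_2f\le2A$. In this case we write

$$uf=(1+\vartheta/2)(u_1f)+(1-\vartheta/2)(-u_2f)+w'f. \tag{3.3a}$$

If $c>f/2$, then $f_1>f$, so $u_1f\le A$. Also $-vf\le\Phi$, which is trivial for $v\ge0$ and follows from (3.2) and $b\ge4$ for $v<0$. We write

$$uf=2(u_1f)+(2-\vartheta)(-vf)+w'f. \tag{3.3b}$$

If $c<-f/2$, we obtain in the same way $-u_2f\le A$ and $vf\le\Phi$. We write

$$uf=2(-u_2f)+(2+\vartheta)(vf)+w'f. \tag{3.3c}$$

In all three cases $uf\le6A$.

(ii) Put $A'=A+J\max\{|u_1|,|u_2|\}$ and $Z=A'+A_0$. Both inputs are $(A',0)$-bounded.

If $f\ne0$, the appropriate formula (3.3) expresses $uf$ as a combination, with coefficients in $[1/2,3]$, of three numbers not exceeding $2A'$. Since $uf\ge-A_0$, all three are $O(Z)$ in absolute value. It follows that $|vf|+|wf|=O(Z)$, which is also true for $f=0$.

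The identity

$$u_1f_1+u_2f_2=2vc+(u-w)f \tag{3.4}$$

now bounds $vc$ from above by $O(Z)$, while (3.1) gives $g(v^2+w^2)\le vc+O(Z)$. Therefore $|vc|$, $gv^2$, $gw^2$ and $|F|/b$ are $O(Z)$.

By (3.4) and $u_if_i\le A'$, the same holds for $|u_if_i|$. It holds for $gu_i^2$ because $u_{1,2}=v\pm(u-w)/2$. Finally, $Z\le A+A_0+O(J\sqrt{Z/g})$, whence $Z=O(A+A_0+J^2/g)$. □

LEMMA 3.3. *There is an absolute constant $C_0$ with the following properties. The sum of the source terms of a module equals $R+2B\sum\eta$, where*

$$|R|\le C_0^d(\Phi+B^2). \tag{3.5}$$

*The absolute value of the sum of its chain terms, and all the squares $u^2,v^2,w^2$, are at most*

$$C_0^d(K\Phi+B^2). \tag{3.6}$$

*Proof.* The terms of a source are $\xi\bar\xi=(B-f)(\eta-u)$ and $\eta\bar\eta=(B+f)\eta$. Their sum is $uf-Bu+2B\eta$, so that $R=\sum(uf-Bu)$, the sum being taken over the sources. If $|f|>2|B|$, then

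$$uf=\frac f{f-B}\,\xi\bar\xi+\frac f{f+B}\,\eta\bar\eta\le2\Phi.$$

By Lemma 3.2(i), every port of the module is therefore $(A,J)$-bounded with $A=2\cdot6^d\Phi$ and $J=2^{d+1}|B|$.

In the terminal chain we have $vc\le A+J|v|$ and $gw^2+b(gv^2-vc)\le\Phi$. Hence $gv^2$, $|vc|$, $gw^2/b$ and $|F|/b$ are $O(A+J^2/g_*)$.

We now apply Lemma 3.2(ii) to the levels $d,d-1,\dots,1$. Since $g_\ell$ increases with $\ell$, the numbers listed there are at most $O(1)^d(\Phi+B^2/g_\ell)$ at level $\ell$. For $\ell=1$ this gives (3.5). It also gives (3.6), because there are $2^d$ chains and, by (2.6),

$$b_\ell(\Phi+B^2/g_\ell)\le K\Phi+B^2.\qquad\square$$

THEOREM 3.4. *The matrix $M$ is a $P_*(\kappa)$-matrix. Every nonnegative solution of* (2.1) *satisfies $\Phi(x)\le x^Ts$ and*

$$K\|p\|^2+\tfrac12\|z\|^2\le2Kx^Ts, \tag{3.7a}$$

$$\frac K2\sum_ip_i'+\sigma\rho\sum_k\tau_kz_k\le2Kx^Ts,\qquad\sum_k\frac{z_k}{\tau_k}\le\frac\rho\sigma. \tag{3.7b}$$

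*Proof.* Let $x$ be arbitrary. Denote by $\Sigma_0$, $\Sigma_1$, $\Sigma_2$ the sums of $x_i[Mx]_i$ over the variables $p,p'$, over the variables $z,\xi,\eta$, and over the chains, respectively.

The coupling terms of (2.12) cancel in $K\Sigma_0+\Sigma_1$. Using (3.5), $\theta^2C_0^d\le1/2$ and $C_0^d\le K$, we obtain

$$K\Sigma_0+\Sigma_1=K\|p\|^2+\|z\|^2+\sum_kR_k\ge K\|p\|^2+\tfrac12\|z\|^2-K\Phi(x). \tag{3.8}$$

The left-hand side is at most $K\Phi(x)$, so $K\|p\|^2+\frac12\|z\|^2\le2K\Phi(x)$. From (3.8) and $\Sigma_0\le\Phi(x)$ we get $\Sigma_0+\Sigma_1\ge-2K\Phi(x)$. From (3.6) we get

$$\Sigma_2\ge-C_0^dK\Phi(x)-\tfrac12\|z\|^2\ge-(C_0^d+2)K\Phi(x).$$

Thus $x^TMx\ge-(C_0^d+4)K\Phi(x)\ge-4\kappa\Phi(x)$.

For a nonnegative solution of (2.1) we have $x_is_i=x_i[Mx]_i+x_i(q_i+tr_i)$, and the last summand is nonnegative. This gives $\Phi(x)\le x^Ts$ and (3.7a). Adding these equations with the weights used in (3.8) gives the first part of (3.7b). The second part follows from $\bar p_i'\ge0$. □

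We shall use the following facts from [7, Chapter 4]. If a $P_*(\kappa)$-matrix LCP is strictly feasible, then every positive vector equals $Xs$ for exactly one strictly feasible pair. The Jacobian of this system of equations is nonsingular, so the pair depends continuously on the prescribed products and on $q$.

For $t=t_0$ the system (2.1) has positive solutions: take the $z_k$ small and all other variables much smaller. Let $(\hat x,\hat s)$ be the one with $\hat X\hat s=t_0e$.

LEMMA 3.5. *One can choose $t_0=(\kappa n)^{O(1)}$, with an exponent independent of $C$, so that*

$$\hat x_ir_i\le\omega/4,\qquad q_i\le2\hat s_i\qquad(1\le i\le n).$$

*If $\omega=1$, then also $q\le\hat s$.*

*Proof.* All quantities are evaluated at $(\hat x,\hat s)$. By Theorem 3.4 and (3.6), the numbers $p_i,z_k,Y,|u|,|v|,|w|$ are at most $(\kappa n)^{O(1)}\sqrt{t_0}$. Since $0<\xi<2B$, all the forms $c,f$ of a module are bounded in absolute value by its $B$. By (2.8), the variables $\xi,a_l,\lambda_l$ are then also at most $(\kappa n)^{O(1)}\sqrt{t_0}$.

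Furthermore, $\|q\|_\infty\le(\kappa n)^{O(1)}$, and $z_k,\xi\le2\rho/\sigma$ by (3.7b). Hence a sufficiently high power $t_0$ of $\kappa n$ ensures that

$$z_kY\le t_0,\qquad\xi|u|\le t_0,$$

and that $q_i\hat x_i\le t_0$, that is $q_i\le\hat s_i$, in all rows except the rows $\bar p_i'$. Here we have used that $q_i=0$ in the rows $\bar\eta$.

Each source satisfies

$$2B\eta=\eta\bar\eta+\xi\eta\le\eta\bar\eta+\xi\bar\xi+\xi u\le3t_0.$$

Multiplying (2.12c) by $z_k$, we therefore get

$$z_kY'/\tau_k\le(2+3\cdot2^d)t_0\le2^{d+2}t_0.$$

Since $\bar p_i'\le1$, we have $p_i'\ge t_0$ and $Y'\ge\sigma\rho t_0/4$. Consequently

$$z_k\le2^{d+4}\tau_k/(\sigma\rho). \tag{3.9}$$

In a row $\bar\xi$ of module $k$ this gives

$$\hat x_ir_i\le2\theta z_k\frac{h_1}{4\tau_k}\le\frac{2^{d+3}E}{\sigma\rho g_1}\le\frac1{g_1}\le\frac\omega4.$$

Finally, by (3.9) and $T2^{d+1}\le n$, the quantity subtracted in (2.12b) is at most $T2^{d+4}/(Kn)\le1/16$. Thus $\bar p_i'\ge(7+\omega)/16$, which proves the assertions for these rows. All other components of $r$ vanish. □

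We now rescale the variables by $x\mapsto\hat X^{-1}x$ and $s\mapsto\hat Xs/t_0$, and we put $\psi=t/t_0$. Then (2.1) becomes

$$s=\tilde Mx+\tilde q+\psi r^0,\qquad\tilde M=\hat XM\hat X/t_0,\quad\tilde q=\hat Xq/t_0,\quad r^0=\hat Xr. \tag{3.10}$$

Every term is divided by $t_0$, so $\tilde M$ is a $P_*(\kappa)$-matrix.

Our example is the LCP with data $(\tilde M,\tilde q)$ and starting point $(e,e)$, whose residual is $r^0$. By Lemma 3.5, $\|r^0\|_\infty\le\omega/4$, and the solution $(0,\tilde q)$ has $\zeta\le2$. Hence the starting point is $\omega$-feasible. If $\omega=1$, then $0\le\tilde q\le e$ and $\tilde Me=e-\tilde q-r^0$, so (1.5) holds with $\rho_p=\rho_d=1$.

## 4. OSCILLATION NEAR THE INFEASIBLE CENTRAL PATH

Let $\mathcal N(\gamma,\Delta)$ be the set of triples $(x,s,\psi)$, with $(x,s)>0$ and $0<\psi\le1$, that satisfy (3.10) and

$$\gamma\psi\le x_is_i\le\Delta\psi\quad(1\le i\le n),\qquad x^Ts\le n\psi/\gamma. \tag{4.1}$$

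For $\Delta=n/\gamma$ the upper bound on the individual products is redundant, and we obtain a one-sided wide neighborhood. A *trajectory* is a continuous curve of such triples along which $\psi$ does not increase.

In the lemmas of this section we return to the variables of (2.1). There (4.1) holds with $t$ in place of $\psi$.

LEMMA 4.1. *If a point of $\mathcal N(\gamma,\Delta)$ has $\tau_k^2\le t\le2\tau_k^2$, then $B_k\ge10^{D+1}E\tau_k$.*

*Proof.* Write $\tau=\tau_k$. Since $Kx^Ts\le2\rho^2\tau^2/\gamma$, the inequalities (3.7) give

$$z_k\le\frac{2\rho\tau}\gamma,\qquad\sum_{l<k}z_l\le\frac{4\rho\tau}\gamma,\qquad\sum_{l>k}z_l\le\rho\tau,\qquad Y'\le\frac{8\sigma\rho\tau^2}\gamma.$$

Here we used $\tau_l\ge\tau/\sigma$ for $l<k$ and $\tau_l\le\sigma\tau$ for $l>k$.

If $p_i\le\tau$, then $\bar p_i\le8\tau/\gamma$ by (2.12a). As $p_i\bar p_i\ge\gamma\tau^2$, we have $p_i\ge\gamma^2\tau/8$ in any case. Hence $Y\ge\gamma^2\rho\tau/32$. From $\bar z_k>0$ we would like to conclude that $z_k$ is large, and (2.12c) gives

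$$z_k\ge Y-\sigma\rho\tau-Y'/\tau\ge\rho\tau\Big(\frac{\gamma^2}{32}-\sigma-\frac{8\sigma}\gamma\Big)\ge\sigma\rho\tau.$$

It remains to multiply by $\theta$. □

LEMMA 4.2. *Suppose that the variables of a chain and their slacks are nonnegative, that its terms are at most $W$, and that $|j_m|\le Q$. Then*

$$|j_0|\le6\cdot2^mQ,\qquad\min\{a_m,\bar\lambda_m\}\le2W/Q,$$

*and for every $v^*\in[0,h]$ and $0\le l\le m$,*

$$\big|y_l-\operatorname{dist}(v^*,2^{1-l}h\mathbb Z)\big|\le|v-v^*|+6W/Q. \tag{4.2}$$

*Proof.* From $0\le\lambda_l\le\pi_l-j_l$ we obtain

$$-Q\le j_l\le j_{l-1}\le2\pi_l+Q,$$

which bounds $j_0$. Since $\pi_m=2Q$ and $\pi_{l-1}-2\pi_l-Q=(3/2)^{m-l+1}Q$, it also follows that

$$\bar a_l+\lambda_l=\pi_l-j_l\ge(3/2)^{m-l}Q.$$

Therefore $\min\{a_l,\bar\lambda_l\}\le2(2/3)^{m-l}W/Q$. These numbers have sum at most $6W/Q$. By (2.7) and (2.9),

$$y_l=\min\{y_{l-1},\,2^{1-l}h-y_{l-1}\}-\min\{a_l,\bar\lambda_l\}.$$

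The map $y\mapsto\min\{y,2^{1-l}h-y\}$ is 1-Lipschitz, and it carries $\operatorname{dist}(v^*,2^{2-l}h\mathbb Z)$ to $\operatorname{dist}(v^*,2^{1-l}h\mathbb Z)$. Now (4.2) follows by induction. □

LEMMA 4.3. *Consider a module of scale 1, in which $B\ge10^{d+1}E$ and $V\in[0,h_1]$ are given numbers. Suppose that its variables and slacks are positive and that its terms are at most $W=2\Delta$. Then its terminal chain satisfies the hypotheses of Lemma* 4.2, *and in this chain*

$$|v-\operatorname{dist}(V,2h_*\mathbb Z)|\le h_*/8. \tag{4.3}$$

*Proof.* Let $\chi$ be the largest of the following ratios: $|v|/h_\ell$ and $|w|/h_{\ell+1}$ in the nodes of level $\ell$, for $1\le\ell\le d$, and $|v|/h_*$ and $|w|/h_*$ in the terminal chain. We first assume that $\chi\le2$, and we prove the assertions together with $\chi\le9/8$.

We begin with the currents. In the terminal chain $|j_m|=g_*|w|\le2E\le Q_{d+1}$. By Lemma 4.2,

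$$|c|\le|j_0|/H+g_*|v|\le8E=Q_d-2E.$$

Suppose that the output current of a node of level $\ell$ satisfies $|f|\le Q_\ell-2E$. Then $|j_m|\le|f|+g_{\ell+1}|w|\le Q_\ell$. Hence $|c|\le6Q_\ell+2E$, and the input currents are bounded by $7Q_\ell\le10Q_\ell-2E$.

By induction, Lemma 4.2 applies to every chain, and the source currents satisfy $|f|\le7\cdot10^dE$. Therefore $\xi\ge E$ and $\bar\eta\ge E$, so that $\bar\xi$ and $\eta$ lie in $(0,W/E]$. By (2.11), $|u-V|\le W/E$ at every source.

We turn to the voltages. Put $V_\ell=\operatorname{dist}(V,2h_\ell\mathbb Z)$, so that $V_1=V$, and put $\epsilon_\ell=4^{\ell-1}W/E$. Suppose that both input voltages of a node of level $\ell$ are within $\epsilon_\ell$ of $V_\ell$. Then (2.10) and (4.2) give

$$|v-V_\ell|\le\epsilon_\ell,\qquad|w-V_{\ell+1}|\le2\epsilon_\ell,\qquad|u-V_{\ell+1}|\le4\epsilon_\ell=\epsilon_{\ell+1}.$$

In the terminal chain we thus have $|v-V_{d+1}|\le\epsilon_{d+1}$ and $|w|\le h_*+2\epsilon_{d+1}$. By (2.4), $\epsilon_{d+1}\le h_*/64$. This proves (4.3) and $\chi\le9/8$.

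It remains to remove the assumption $\chi\le2$. With $B$ fixed, the module is an LCP whose matrix is a principal submatrix of $M$, and hence a $P_*(\kappa)$-matrix. It is strictly feasible for every $V\in[0,h_1]$, as we see by increasing the variables $\eta$ of the given point.

Thus $\chi$ is a continuous function of $V\in[0,h_1]$ and of the prescribed terms, each ranging over $(0,W]$. This domain is connected, and we have shown that $\chi$ takes no value in $(9/8,2]$. It suffices to find one point of the domain at which $\chi\le2$.

For $V=0$, we obtain a complementary solution by setting $\xi=B$ in every source and all other variables equal to zero. In it all $v$ and $w$ vanish. Subtract it from a positive solution with $V=0$. The difference satisfies the homogeneous equations with $B=0$, and each of its terms is at most the corresponding term of the positive solution. By (3.6), $\chi\to0$ as these terms tend to zero. □

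THEOREM 4.4. *Assume* (2.3). *For the problem* (3.10) *there are $T\ge\ln(1/\varepsilon)/\Gamma$ disjoint intervals $[\psi_k,2\psi_k]\subset[\varepsilon,1]$, indices $i_k$ and numbers $\delta_k>0$ with the following property. Along every trajectory in $\mathcal N(\gamma,\Delta)$ from $\psi=2\psi_k$ to $\psi=\psi_k$, the component $x_{i_k}$ passes from one of the sets $(0,\delta_k/3]$, $[\delta_k,\infty)$ to the other at least*

$$\nu=\frac{\kappa^{3/2}n\,\omega}{\Gamma\Delta}\ge\sqrt\kappa$$

*times.*

*Proof.* Take $\psi_k=\tau_k^2/t_0$. The intervals are disjoint. They lie in $[\varepsilon,1]$ because $\tau_T^2\ge\sqrt\varepsilon$ and, by (2.3), $t_0\le1/\sqrt\varepsilon$.

Fix $k$, and divide the variables and slacks of module $k$ in (2.1) by $\tau_k$. By Lemma 4.1, Lemma 4.3 applies all along the trajectory, while $V$ decreases from $3h_1/4$ to $h_1/2$.

Put $N=h_1/h_*=g_*/g_1$. Then $V$ passes through $N/4+1$ consecutive multiples of $h_*$. By (4.3), at these points the form $v$ of the terminal chain is alternately at most $h_*/8$ and at least $7h_*/8$. So $v$ traverses the interval $[h_*/4,3h_*/4]$ at least $N/4$ times.

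Let $\delta=h_*/\sqrt H$. In the terminal chain we have $W/Q\le\delta/256$ by (2.4), and

$$\bar\lambda_m-a_m=2\delta-2y_{m-1}.$$

When $v\in[0,h_*]$, inequality (4.2) with $v^*=v$ shows that $y_{m-1}$ is within $\delta/4$ of $\operatorname{dist}(v,4\delta\mathbb Z)$. If $v$ is an even multiple of $2\delta$, it follows that $a_m<\bar\lambda_m$, and hence $a_m\le2W/Q\le\delta/3$. If $v$ is an odd multiple of $2\delta$, then $a_m\ge2y_{m-1}-2\delta\ge\delta$.

Each traversal meets $\sqrt H/4+1$ consecutive multiples of $2\delta$ in order. The variable $a_m$ therefore makes at least $N\sqrt H/16$ passages. By (2.5), this number is at least $\nu$, and $T\ge\ln(1/\varepsilon)/\Gamma$, provided that $C$ is large. Returning to the variables of (3.10) only multiplies $a_m$ by a positive constant. □

## 5. ITERATION COMPLEXITY

For $0<\beta\le1/2$, let $\mathcal N_\infty(\beta)$ be the neighborhood obtained by replacing (4.1) with $\|Xs-\psi e\|_\infty\le\beta\psi$. It is contained in $\mathcal N(1/2,2)$.

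The next lemma produces the factor $\beta^{-1/2}$, which is familiar from the curvature analysis of predictor-corrector methods [10].

LEMMA 5.1. *If the segment joining $(x,s,\psi)$ and $(x',s',\psi')$ lies in $\mathcal N_\infty(\beta)$, then*

$$|\ln(x_i'/x_i)|\le|\ln(\psi'/\psi)|+5\sqrt\beta,\qquad1\le i\le n.$$

*Proof.* Put $L_1=|\ln(x_i's_i/(x_is_i'))|$ and $L_2=|\ln(\psi'/\psi)|$. Choose $\vartheta\in(0,1)$ with $(1-\vartheta)^2\psi=\vartheta^2\psi'$, and call this common value $A$.

At the point of the segment with parameter $\vartheta$, the last coordinate equals $4A\cosh^2(L_2/4)$. The $i$-th product equals

$$(1-\vartheta)^2x_is_i+\vartheta^2x_i's_i'+2\vartheta(1-\vartheta)\sqrt{x_is_ix_i's_i'}\,\cosh(L_1/2),$$

which is at least $4A(1-\beta)\cosh^2(L_1/4)$. If $L_1>L_2$, we conclude that

$$\cosh^2\frac{L_1-L_2}4\le\frac{\cosh^2(L_1/4)}{\cosh^2(L_2/4)}\le\frac{1+\beta}{1-\beta}\le1+4\beta.$$

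Thus $L_1\le L_2+8\sqrt\beta$ in any case. Moreover, $\ln(x_is_i)$ changes by at most

$$L_2+\ln\frac{1+\beta}{1-\beta}\le L_2+2\sqrt\beta.$$

The result follows from $2\ln x_i=\ln(x_i/s_i)+\ln(x_is_i)$. □

THEOREM 5.2. *Consider trajectories from $\psi=1$ to $\psi=\varepsilon$, and assume* (2.3).

(i) *For the problem* (3.10), *a trajectory in $\mathcal N(\gamma,\Delta)$ made of polynomial arcs of degree at most $j$, where $1\le j\le\sqrt\kappa/4$, has at least*

$$\frac{\kappa^{3/2}n\,\omega\ln(1/\varepsilon)}{4j\,\Gamma^2\Delta}$$

*arcs.*

(ii) *For the problem* (3.10) *with $\gamma=1/2$ and $\Delta=2$, a polygonal trajectory in $\mathcal N_\infty(\beta)$ has at least*

$$\frac{\kappa^{3/2}n\,\omega\ln(1/\varepsilon)}{20\,\Gamma^2\sqrt\beta}$$

*segments.*

(iii) *Conversely, let $\omega\ge1/(\kappa\sqrt n)$. Every solvable $P_*(\kappa)$-matrix LCP for which $(e,e)$ is $\omega$-feasible has a polygonal trajectory in its neighborhood $\mathcal N_\infty(\beta)$ with $O(\beta^{-1/2}\kappa^{3/2}n\omega\ln(1/\varepsilon))$ segments.*

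*Proof.* Let the trajectory have $R$ pieces. Its restrictions to the $T$ intervals of Theorem 4.4 have at most $R+T$ pieces altogether.

(i) Each restriction contains at least $\nu+1$ points at which $x_{i_k}-\delta_k/2$ alternates in sign. One arc contains at most $j+1$ of them. Hence $(R+T)(j+1)\ge T\nu$. Since $\nu\ge4j$, we get $R\ge T\nu/(4j)$.

(ii) On the $k$-th restriction the total variation of $\ln x_{i_k}$ is at least $\nu\ln3$, while that of $\ln\psi$ is $\ln2$. Each component is monotone on a segment, so Lemma 5.1 gives

$$T\nu\le T+5\sqrt\beta\,(R+T).$$

Since $\nu\ge10$, it follows that $R\ge T\nu/(10\sqrt\beta)$.

(iii) On the path $Xs=\psi e$, the derivative of $(x,s)$ with respect to $-\ln\psi$ is the predictor direction $(u,v)$ of [5, (2.5)]. The estimates [5, (2.20a), (2.20b), (3.6)] use only centrality and the equal reduction of residual and gap. They give

$$\|X^{-1}u\|,\ \|S^{-1}v\|\le\Omega_0,\qquad\Omega_0=O\big(\sqrt{(1+\kappa)n}+(1+\kappa)^{3/2}n\omega\big),$$

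where we may take $\Omega_0\ge1$. Under our assumption, $\Omega_0=O(\kappa^{3/2}n\omega)$.

Take two points of the path with parameters $\psi'<\psi$ such that $\ln(\psi/\psi')\le\sqrt\beta/(2\Omega_0)$. Then $\|X^{-1}(x'-x)\|\le\sqrt\beta$ and $\|S^{-1}(s'-s)\|\le\sqrt\beta$. Along the chord, the vector of products deviates from its central value by at most $\beta\psi/4\le\beta\psi'$, even in the $l_2$-norm. Such chords form the required trajectory. □

We return to [5, Algorithm 2.3], run with parameter $\kappa$ and tolerance $\varepsilon$. Let $\mathcal K(\kappa,n,\omega,\varepsilon)$ be the largest number of iterations that it performs from $(e,e)$, over all solvable $P_*(\kappa)$-matrix problems of order $n$ for which this point is $\omega$-feasible.

THEOREM 5.3. *There is an absolute constant $C'$ with the following property. Let $\kappa\ge2$, let $\Lambda$ be given by* (2.2), *and suppose that*

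$$\frac1{\kappa\sqrt n}\le\omega\le1,\qquad\kappa\ge\Lambda^{C'},\qquad C'\ln(\kappa n)\le\ln\frac1\varepsilon\le\frac n{\Lambda^{C'}\ln\kappa}.$$

*Then*

$$\Lambda^{-C'}\kappa^2n\,\omega\ln\frac1\varepsilon\ \le\ \mathcal K(\kappa,n,\omega,\varepsilon)\ \le\ C'\kappa^2n\,\omega\ln\frac1\varepsilon.$$

*The lower bound holds for a problem with a strictly complementary solution. If $\omega=1$, its starting point also satisfies* (1.5).

*Proof.* The algorithm stops once $\psi\le\varepsilon/n$, so the upper bound follows from (1.4).

For the lower bound take $\gamma=1/2$ and $\Delta=2$. Then $\Gamma\le\Lambda^{2C}$ and $\kappa n\omega\ge\sqrt n\ge\Lambda^{C'/2}$, so (2.3) holds if $C'$ is large. We apply the algorithm to (3.10).

By [5, (2.2) and (2.3)], its parameters satisfy $\alpha\le\beta$ and $\beta/(1-\beta)\le1/(1+4\kappa)$. By [5, (2.6) and Theorem 2.4], the iterates and the predictor segments satisfy (3.10) and

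$$\|Xs-\psi e\|\le\beta\psi,$$

and the correctors do not change $\psi$.

Let $(x,s)$ be a predicted point and $(x',s')$ the next iterate. The arithmetic-geometric mean inequality gives

$$(x_i'-x_i)(s_i'-s_i)\le\big(\sqrt{x_i's_i'}-\sqrt{x_is_i}\big)^2\le\frac{(x_i's_i'-x_is_i)^2}{4(1-\beta)\psi}.$$

The positive products on the left therefore have sum at most $\beta^2\psi/(1-\beta)$. Since $s'-s=\tilde M(x'-x)$, (1.2) shows that each of these products, positive or not, has absolute value at most

$$(1+4\kappa)\beta^2\psi/(1-\beta)\le\beta\psi.$$

Hence the segment from $(x,s)$ to $(x',s')$ lies in $\mathcal N_\infty(2\beta)$.

Thus $k$ iterations determine a polygonal trajectory with at most $2k$ segments in $\mathcal N_\infty(2\beta)$, where $2\beta\le1/(2\kappa)$. Termination requires $x^Ts=n\psi\le\varepsilon$, so this trajectory reaches $\psi=\varepsilon$. By Theorem 5.2(ii),

$$k\ge\frac{\kappa^2n\,\omega\ln(1/\varepsilon)}{40\,\Gamma^2}.$$

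The remaining assertions were verified at the ends of Sections 2 and 3. □

COROLLARY 5.4. *For every $a\ge1$ there are constants $\kappa_a$ and $c_a>0$ such that the following statements hold whenever $\kappa\ge\kappa_a$, $n\le\kappa^a$ and $\ln(1/\varepsilon)\ge C'\ln(\kappa n)$.*

(i) *If $1/(\kappa\sqrt n)\le\omega\le\kappa^{-1/a}$ and $\ln(1/\varepsilon)\le c_an/\ln\kappa$, then*

$$c_a\,\kappa^2n\,\omega\ln(1/\varepsilon)\le\mathcal K(\kappa,n,\omega,\varepsilon)\le C'\kappa^2n\,\omega\ln(1/\varepsilon).$$

(ii) *If $\ln(1/\varepsilon)\le c_an/(\ln\kappa)^{C'+1}$, then there is a $P_*(\kappa)$-matrix LCP of order $n$, with a starting point satisfying* (1.5), *on which the algorithm performs at least*

$$c_a\,\kappa^2n\ln(1/\varepsilon)/(\ln\kappa)^{C'}$$

*iterations.*

*Proof.* In case (i) we have $\Lambda\le(2+a)\exp(a)$. In case (ii) we take $\omega=1$, so that $\Lambda\le(2+\ln\kappa)\exp(a)$. Both statements now follow from Theorem 5.3. □
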